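# A short proof of Yamashita's second-order convergence theorem for a composite nonsmooth trust-region method

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the global convergence theorem for Yamashita's trust-region algorithm, which minimizes $f(x)+h(c(x))$ with $f,c$ twice continuously differentiable and $h$ convex. Suppose that the algorithm generates an infinite bounded sequence, and that its subproblem matrices are bounded and uniformly positive definite. The radius update then singles out subsequences whose accumulation points are KKT points. Such a point satisfies the second-order necessary condition if local linearity, nondegeneracy and strict complementarity hold there. Both conclusions are derived from one estimate, which compares the predicted decrease with the square of the radius. The algorithm is unchanged, and the original assumption of Lipschitz continuous second derivatives is not needed.

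**Key words.** composite nonsmooth optimization; trust-region method; negative curvature; second-order optimality; exposed face

## 1 Introduction

Minimax problems, $\ell_1$ data fitting and exact penalty methods all lead to objective functions in which a nonsmooth convex function is composed with a smooth map. Such an objective is usually nonconvex, so a first-order critical point may be a saddle point.

First-order convergence of trust-region methods for this class has been studied since the work of Fletcher [6]; see also [2, 4]. For smooth problems, second-order convergence by means of negative curvature is classical [4, 12]. For nonsmooth problems, Davis and Drusvyatskiy [5] study how proximal methods avoid strict saddles, and Guan and So [8] study approximate second-order stationarity in the sense of Goldstein. Yamashita [13] proposed a deterministic trust-region method for composite problems, Algorithm NSTR. His main result, Theorem 21 of [13] together with its first-order part, Theorem 20, gives subsequential convergence to a KKT point, which is second-order critical if it is regular. His proof, the only one we know, passes through eleven lemmas and then treats two kinds of subsequence separately in each theorem.

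In this paper both theorems are proved from three short lemmas, and no result of [13] is used. There are three main simplifications.

* The two kinds of subsequence are distinguished only once. Along either kind, steps of size $\mathrm O(\delta_k)$ predict a decrease of $\mathrm o(\delta_k^2)$, where $\delta_k$ is the radius (Lemma 6). A failure of either optimality condition contradicts this.
* The active structure is identified from the multiplier alone, because an exposed face that meets the relative interior of a convex set is the whole set (Lemma 3(a)). This removes the perturbation analysis of a KKT linear system and the two lemmas imported from Fletcher's book [7].
* The negative-curvature trial steps lie on a parabola. To second order, the parabola moves $c$ within a subspace along which $h$ is affine (Lemma 3(b)). One expansion therefore replaces Lemmas 12–17 of [13] and their use of a nonsmooth mean value theorem.

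The ingredients have well-known precedents. Playing a model decrease against the radius update is the standard trust-region argument [4, 12], which [13] also follows. Identification through exposed faces is an idea of Burke and Moré [3], and Lewis and Wright [10] prove identification by proximal linearized subproblems in greater generality. Parabolic arcs are a standard tool for second-order conditions [1], and the subspace just mentioned is the $\mathcal U$-space of [9]. The algorithm, the inequality in Lemma 2, and the idea of expressing the model through the Lagrangian are Yamashita's.

The problem is

$$\text{minimize } F(x)=f(x)+h(c(x)),\quad x\in\mathbb R^n. \tag{1}$$

**Assumption**

(A1) The functions $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are of class $C^2$, and $h:\mathbb R^m\to\mathbb R$ is convex. □

Write $\nabla c=(\nabla c_1,\dots,\nabla c_m)\in\mathbb R^{n\times m}$ and $L(x,y)=f(x)+y^Tc(x)$. A point $x^*$ is a *KKT point* with multiplier $y^*$ if

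$$\nabla_xL(x^*,y^*)=0,\qquad y^*\in\partial h(c(x^*)). \tag{2}$$

For $z\in\mathbb R^m$, let the columns of $V(z)$ be a basis of the subspace parallel to the affine hull of $\partial h(z)$. Equal subdifferentials are given the same basis, as in [13, Lemma 13 and Section 4.1]; see also Remark 9. At a KKT point $x^*$ put

$$c^*=c(x^*),\qquad S=\partial h(c^*),\qquad V^*=V(c^*),\qquad A^*=\nabla c(x^*)V^*.$$

**Definition 1.** A KKT point $x^*$ with multiplier $y^*$ is *regular* if the following hold.

(i) Local linearity: on some open neighborhood $\Pi$ of $c^*$,

$$h(z)=h(c^*)+\max_{y\in S}\,y^T(z-c^*). \tag{3}$$

(ii) Nondegeneracy: $A^*$ has full column rank.

(iii) Strict complementarity: $y^*$ lies in the relative interior $\operatorname{ri}S$.

These are the regularity conditions of [13]. Two multipliers differ by a vector $V^*a$ with $A^*a=0$, so (ii) makes $y^*$ unique. With $P^*$ the orthogonal projector onto $\ker A^{*T}$, the second-order necessary condition is

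$$\chi^*:=\lambda_{\min}\big(P^*\nabla^2_{xx}L(x^*,y^*)P^*\big)\ge0. \tag{4}$$

Equivalently, $d^T\nabla^2_{xx}L(x^*,y^*)d\ge0$ whenever $A^{*T}d=0$.

We use the following textbook facts [11, Theorems 10.4, 23.4, 24.4, 24.7 and Corollary 23.5.3]. A finite convex function is Lipschitz continuous on bounded sets. Its subdifferential has nonempty compact convex values and a closed graph, and is bounded on bounded sets. For a nonempty compact convex set $S$, the subdifferential of $a\mapsto\max_{y\in S}y^Ta$ is the set of $y\in S$ that attain the maximum.

## 2 Trust-region method

This section restates the algorithm of [13] and proves two lemmas about its components. Vector norms are Euclidean, $x_k$ is the current iterate, and $\delta_k>0$ is the current radius.

### 2.1 Linear and quadratic models

Let $J_k=\nabla c(x_k)$, and let $B_k(s,s')\in\mathbb R^m$ have components $s^T\nabla^2c_i(x_k)s'$. The second-order increment of $c$ is

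$$e_k(s)=J_k^Ts+\tfrac12B_k(s,s).$$

The change $F(x_k+s)-F(x_k)$ has the two models

$$\begin{aligned}
\ell_k(s)&=\nabla f(x_k)^Ts+h\big(c(x_k)+J_k^Ts\big)-h(c(x_k)),\\
q_k(s)&=\nabla f(x_k)^Ts+\tfrac12s^T\nabla^2f(x_k)s+h\big(c(x_k)+e_k(s)\big)-h(c(x_k)).
\end{aligned} \tag{5}$$

### 2.2 Subproblem and descent step

Given a symmetric positive definite matrix $D_k$, let $d_k$ minimize $\ell_k(d)+\frac12d^TD_kd$. Put $z_k=c(x_k)+J_k^Td_k$, and let $y_k$ be a multiplier of this subproblem:

$$g_k:=\nabla_xL(x_k,y_k)=-D_kd_k,\qquad y_k\in\partial h(z_k). \tag{6}$$

Comparison with $d=0$ gives

$$\ell_k(d_k)\le-\tfrac12d_k^TD_kd_k. \tag{7}$$

**Lemma 2.** *For $0\le\alpha\le1$,*

$$q_k(\alpha d_k)\le\varphi_k(\alpha):=(\alpha-\alpha^2)\,\ell_k(d_k)+\alpha^2q_k(d_k). \tag{8}$$

*Proof.* Apply the convexity of $h$ to the convex combination

$$c(x_k)+e_k(\alpha d_k)=(1-\alpha)\,c(x_k)+(\alpha-\alpha^2)\,z_k+\alpha^2\big(c(x_k)+e_k(d_k)\big).$$

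The terms involving $f$ are equal on the two sides of (8). □

The descent step is $\alpha_kd_k$, where $\alpha_k$ minimizes $\varphi_k$ over

$$I_k=\{\alpha\in[0,1]\mid\alpha\|d_k\|\le\delta_k\}.$$

### 2.3 Search along negative curvature

Put $V_k=V(z_k)$, $A_k=J_kV_k$ and $H_k=\nabla^2_{xx}L(x_k,y_k)$. Let $P_k$ be the orthogonal projector onto $\ker A_k^T$, and let $\chi_k=\lambda_{\min}(P_kH_kP_k)$. If $\chi_k<0$, a corresponding unit eigenvector $u_k$ lies in the range of $P_k$. With a suitable choice of sign it satisfies

$$A_k^Tu_k=0,\qquad u_k^TH_ku_k=\chi_k,\qquad g_k^Tu_k\le0. \tag{9}$$

If in addition $A_k$ has full column rank, put $R_k=A_k(A_k^TA_k)^{-1}$ and

$$v_k=-\tfrac12R_kV_k^TB_k(u_k,u_k),\qquad
\kappa_k=\|R_k\|_F\|V_k\|_F\Big(\sum_i\|\nabla^2c_i(x_k)\|_F^2\Big)^{1/2},$$

where $\|\cdot\|_F$ is the Frobenius norm. The Cauchy–Schwarz inequality gives $\|v_k\|\le\kappa_k$. If $V_k$ has no columns, the rank condition is vacuous, and $P_k=I$, $v_k=0$, $\kappa_k=0$.

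The trial steps lie on the parabola $p_k(t)=tu_k+t^2v_k$. Substitution gives

$$e_k(p_k(t))=w_k(t)+t^3B_k(u_k,v_k)+\tfrac12t^4B_k(v_k,v_k), \tag{10}$$

where $w_k(t)=tJ_k^Tu_k+t^2\big(J_k^Tv_k+\frac12B_k(u_k,u_k)\big)$. Since $A_k^Tu_k=0$ and $A_k^TR_k=I$,

$$V_k^Tw_k(t)=0. \tag{11}$$

The next lemma contains everything we need from local linearity. Compare [7, Lemmas 14.4.1 and 14.4.2], where equality of the subdifferentials is obtained from a condition on $z$. Here it is read off from a subgradient.

**Lemma 3.** *Suppose that (3) holds on $\Pi$, and let $z\in\Pi$.*

*(a) $\partial h(z)\subseteq S$, with equality if $\partial h(z)$ meets $\operatorname{ri}S$.*

*(b) If $V^{*T}w=0$ and $z+w\in\Pi$, then $h(z+w)=h(z)+y^Tw$ for every $y\in S$.*

*Proof.* (a) The subdifferential of a convex function is determined locally. By (3), $\partial h(z)$ is therefore the set of maximizers of $y\mapsto y^T(z-c^*)$ over $S$. A linear function that attains its maximum over $S$ at a relative interior point is constant on $S$.

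(b) The function $y\mapsto y^Tw$ is constant on $S$, so it can be taken out of the maximum in (3). □

### 2.4 Algorithm

**Algorithm NSTR** (Yamashita [13])

**Step 0.** Choose $x_0$, radii $0<\delta_0<\delta_{\max}$, and constants $\beta,\gamma\in(0,1)$ and $\varepsilon>0$. Put $k=0$.

**Step 1.** Choose $D_k$, and compute $d_k$ and $y_k$.

**Step 2.** Compute $\chi_k$, and also $u_k$ if $\chi_k<0$.

**Step 3.** Stop if $g_k=0$ and either $\chi_k\ge0$ or nondegeneracy fails at $x_k$.

**Step 4.** (i) If $\chi_k\ge0$, take any $s_k$ with $\|s_k\|\le\delta_k$ and $q_k(s_k)\le\frac12q_k(\alpha_kd_k)$.

(ii) If $\chi_k<0$, a search is made provided that

$$\|g_k\|\le\varepsilon,\quad A_k\text{ has full column rank},\quad \partial h(c(x_k))\subseteq\partial h(z_k),\quad \kappa_k\|g_k\|\le-\tfrac14\chi_k. \tag{12}$$

The search tries $t=\delta_k,\beta\delta_k,\beta^2\delta_k,\dots$ as long as $t\ge\gamma\min\{\delta_k,\|d_k\|\}$. It returns as $t_k$ the first value, if any, for which

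$$q_k(p_k(t))\le\tfrac18\chi_kt^2. \tag{13}$$

If $t_k$ is returned and $q_k(p_k(t_k))\le\frac12q_k(\alpha_kd_k)$, take $s_k=p_k(t_k)$. In all other cases with $\chi_k<0$, take $s_k=\alpha_kd_k$.

**Step 5.** Let $\Delta F_k=F(x_k+s_k)-F(x_k)$, and put

$$\delta_{k+1}=\begin{cases}\delta_k/2&\text{if }\Delta F_k>\frac14q_k(s_k),\\ \min\{2\delta_k,\delta_{\max}\}&\text{if }\Delta F_k\le\frac34q_k(s_k),\\ \delta_k&\text{otherwise.}\end{cases}$$

**Step 6.** Put $x_{k+1}=x_k+s_k$ if $\Delta F_k\le0$, and $x_{k+1}=x_k$ otherwise. Increase $k$ by one and return to Step 1.

*Remark 4.* In [13], the quantities $\ell_k$, $q_k$, $\varphi_k$, $d_k$, $y_k$ and $p_k(t)$ are written $\Delta F_l$, $\Delta F_q$, $\bar F_q-F$, $d_{Dk}$, $y_{Dk+1}$ and $\mathcal P(x_k)(tu_k)$. For the last of these, substitute $d=tu_k$ in formula (39) there. That paper also stores the multiplier of the last accepted step. We omit it because it does not affect the iteration.

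Three properties of $s_k$ can be read off from Step 4. First, Lemma 2 gives $q_k(\alpha_kd_k)\le\varphi_k(\alpha_k)\le\varphi_k(0)=0$, so in every branch

$$q_k(s_k)\le\tfrac12q_k(\alpha_kd_k)\le\tfrac12\min_{\alpha\in I_k}\varphi_k(\alpha)\le0. \tag{14}$$

Second, if $t_k$ is returned but $p_k(t_k)$ is not taken, then $q_k(s_k)\le\frac12q_k(\alpha_kd_k)<q_k(p_k(t_k))$. Thus, whichever step is taken,

$$q_k(s_k)\le\tfrac18\chi_kt_k^2\quad\text{whenever }t_k\text{ is returned}. \tag{15}$$

Third, since $\|v_k\|\le\kappa_k$ and $t_k\le\delta_k\le\delta_{\max}$,

$$\|s_k\|\le\begin{cases}(1+\kappa_k\delta_{\max})\,\delta_k&\text{if }p_k(t_k)\text{ is taken},\\ \delta_k&\text{otherwise.}\end{cases} \tag{16}$$

The proof of Theorem 20 in [13] uses $\|s_k\|\le\delta_k$ for all steps. However, $p_k(\delta_k)$ lies outside the trust region when $v_k\ne0$, so we work with (16).

## 3 Convergence

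From now on, Algorithm NSTR is supposed to generate an infinite sequence. As in [13], we make two assumptions on the iteration.

**Assumptions**

(A2) The sequence $\{x_k\}$ is bounded.

(A3) The sequence $\{D_k\}$ is bounded, and $\lambda_{\min}(D_k)\ge\mu>0$ for all $k$. □

By the subgradient inequality for $h$ at $c(x_k)$, there is a constant $C$ with $\ell_k(d_k)\ge-C\|d_k\|$. Together with (7), this gives $\|d_k\|\le2C/\mu$. Hence $z_k$, $y_k$, $H_k$, $\chi_k$, $\ell_k(d_k)$ and $q_k(d_k)$ are all bounded.

Let $K_1$ be the set of $k$ with $\Delta F_k>\frac14q_k(s_k)$, and let $K_2$ be its complement. The radius is halved on $K_1$ and is not reduced on $K_2$. The subsequences considered in [13] are the following.

**Definition 5.** An infinite index set $K$ is *admissible* if either

(i) $K\subseteq K_1$ and $\delta_k\to0$ along $K$, or

(ii) $K\subseteq K_2$ and $\liminf_{k\in K}\delta_k>0$.

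An infinite subset of an admissible set is admissible. Moreover, an admissible set exists. If $\inf_k\delta_k>0$, then $K_2$ is infinite and satisfies (ii). Otherwise there are infinitely many $k$ with $\delta_{k+1}<\min_{i\le k}\delta_i$. These lie in $K_1$, and $\delta_k=2\delta_{k+1}\to0$ along them.

**Lemma 6.** *Assume (A1) and (A2). If $K$ is admissible and $s_k=\mathrm O(\delta_k)$ along $K$, then $q_k(s_k)/\delta_k^2\to0$ along $K$.*

*Proof.* Recall from (14) that $q_k(s_k)\le0$. In case (i), $s_k\to0$. On bounded sets the Hessians of $f$ and $c_i$ are uniformly continuous and $h$ is Lipschitz continuous. The definition of $K_1$ and Taylor's theorem therefore give

$$0\le-\tfrac34q_k(s_k)<\Delta F_k-q_k(s_k)=\mathrm o(\delta_k^2).$$

In case (ii) the steps are accepted. As $\{F(x_k)\}$ is nonincreasing and bounded,

$$0\le-\tfrac14q_k(s_k)\le F(x_k)-F(x_{k+1})\to0,$$

while $\delta_k$ stays away from zero. □

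We first obtain Theorem 20 of [13].

**Theorem 7.** *Assume (A1)–(A3), and let $K$ be admissible. Then $d_k\to0$ along $K$. The sequence $\{(x_k,y_k)\}_{k\in K}$ has accumulation points, and each of them satisfies (2).*

*Proof.* Suppose that $d_k\not\to0$. After shrinking $K$, we have $\|d_k\|\ge\eta>0$ on $K$, and so $\|g_k\|\ge\mu\eta$ by (6). Whenever $p_k(t_k)$ is taken, (12) gives $\kappa_k\le|\chi_k|/(4\mu\eta)$, which is bounded. Thus $s_k=\mathrm O(\delta_k)$ along $K$ by (16).

By (7) and (8), $\varphi_k(\alpha)\le-\frac12\mu\eta^2\alpha+C'\alpha^2$ for $k\in K$ and $\alpha\in[0,1]$, with a constant $C'$. Since $\delta_k$ and $d_k$ are bounded, a sufficiently small fixed $\theta>0$ satisfies

$$\theta\delta_k\in I_k,\qquad \varphi_k(\theta\delta_k)\le-\tfrac14\mu\eta^2\theta\delta_k\qquad(k\in K).$$

Now (14) gives $q_k(s_k)/\delta_k^2\le-\mu\eta^2\theta/(8\delta_{\max})$, which contradicts Lemma 6.

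Hence $d_k\to0$. The pairs $(x_k,y_k)$ are bounded and $\partial h$ has a closed graph, so passing to the limit in (6) gives (2). □

The main result contains Theorem 21 of [13]. Convergence of the multipliers need not be assumed.

**Theorem 8.** *Assume (A1)–(A3), let $K$ be admissible, and let $x_k\to x^*$ along $K$. Then $x^*$ is a KKT point. If it is regular, it satisfies the second-order necessary condition (4).*

*Proof.* Throughout, $k\in K$ is sufficiently large. By Theorem 7, $x^*$ is a KKT point and $d_k\to0$, so $g_k\to0$ and $z_k\to c^*$. Let $x^*$ be regular. Every accumulation point of the bounded sequence $\{y_k\}_{k\in K}$ is a multiplier at $x^*$, so $y_k\to y^*$ by uniqueness.

Both $z_k$ and $c(x_k)$ lie in $\Pi$. By Lemma 3(a), $y_k\in\partial h(z_k)\subseteq S$. Since $y_k\to y^*\in\operatorname{ri}S$, it follows that $y_k\in\operatorname{ri}S$, and the same lemma gives

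$$\partial h(c(x_k))\subseteq S=\partial h(z_k).$$

Thus $V_k=V^*$ and $A_k\to A^*$. By nondegeneracy, $A_k$ has full column rank, $P_k\to P^*$ and $\chi_k\to\chi^*$.

Suppose that $\chi^*<0$. Then $\kappa_k$ and $v_k$ are defined and bounded. As $g_k\to0$, all the conditions in (12) hold, and the search is made.

Write $p=p_k(t)$. For all small $t>0$, uniformly in $k$, we have $c(x_k)+w_k(t)\in\Pi$. By (10), the Lipschitz continuity of $h$, (11) and Lemma 3(b),

$$h\big(c(x_k)+e_k(p)\big)-h(c(x_k))=y_k^Tw_k(t)+\mathrm O(t^3)=y_k^Te_k(p)+\mathrm O(t^3),$$

with constants independent of $k$. Substituting this in (5), and using (9) and (12), we obtain

$$\begin{aligned}
q_k(p)&=g_k^Tp+\tfrac12p^TH_kp+\mathrm O(t^3)\\
&\le\big(\kappa_k\|g_k\|+\tfrac12\chi_k\big)t^2+\mathrm O(t^3)
\;\le\;\tfrac14\chi_kt^2+\mathrm O(t^3).
\end{aligned}$$

Since $\chi_k\to\chi^*<0$, there is a $\tau>0$, independent of $k$, such that (13) holds for every $t\in(0,\tau]$.

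The first of the values $\delta_k,\beta\delta_k,\dots$ that is at most $\tau$ is at least $\min\{\delta_k,\beta\tau\}$. Once $\|d_k\|\le\beta\tau$, the cutoff $\gamma\min\{\delta_k,\|d_k\|\}$ does not exclude this value. The search therefore returns some

$$t_k\ge\min\{\delta_k,\beta\tau\}\ge\rho\delta_k,\qquad \rho=\min\{1,\beta\tau/\delta_{\max}\}.$$

By (15), $q_k(s_k)/\delta_k^2\le\frac18\rho^2\chi_k\to\frac18\rho^2\chi^*<0$. But $s_k=\mathrm O(\delta_k)$ by (16), so this contradicts Lemma 6. Hence $\chi^*\ge0$. □

*Remark 9.* The convention on bases can be relaxed. Replacing $V_k$ by $V_kT_k$, with $T_k$ invertible, leaves $P_k$, $\chi_k$ and $p_k(t)$ unchanged, and multiplies $\kappa_k$ by at most $\|T_k\|_2\|T_k^{-1}\|_2$. The proofs therefore apply to any choice of bases with bounded condition numbers, in particular to arbitrary orthonormal bases.

## 4 Conclusion

Under (A1)–(A3), an infinite run of Algorithm NSTR has an admissible subsequence. Every accumulation point of such a subsequence is a KKT point, and every regular one satisfies the second-order necessary condition. This is the full global convergence result of [13], with $C^2$ data in place of Lipschitz continuous Hessians. In both parts, a failure of optimality would force a predicted decrease of at least a fixed multiple of $\delta_k^2$, and Lemma 6 excludes this.

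The Newton acceleration and the second-order correction in Section 4 of [13] are separate local results and have not been treated here.

## References

[1] Ben-Tal, A., Zowe, J.: Necessary and sufficient optimality conditions for a class of nonsmooth minimization problems. Mathematical Programming **24**, 70–91 (1982)

[2] Burke, J.V., Engle, A.: Line search and trust-region methods for convex-composite optimization. arXiv:1806.05218 (2018)

[3] Burke, J.V., Moré, J.J.: Exposing constraints. SIAM Journal on Optimization **4**(3), 573–595 (1994)

[4] Conn, A.R., Gould, N.I.M., Toint, P.L.: Trust-Region Methods. SIAM, Philadelphia (2000)

[5] Davis, D., Drusvyatskiy, D.: Proximal methods avoid active strict saddles of weakly convex functions. arXiv:1912.07146 (2019)

[6] Fletcher, R.: A model algorithm for composite nondifferentiable optimization problems. Mathematical Programming Studies **17**, 67–76 (1982)

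[7] Fletcher, R.: Practical Methods of Optimization, second edn. John Wiley & Sons, Chichester (1987)

[8] Guan, J., So, A.M.C.: On computing Goldstein approximate second-order stationary points of structured nonsmooth nonconvex programs. arXiv:2607.24122 (2026)

[9] Lemaréchal, C., Oustry, F., Sagastizábal, C.: The U-Lagrangian of a convex function. Transactions of the American Mathematical Society **352**(2), 711–729 (2000)

[10] Lewis, A.S., Wright, S.J.: A proximal method for composite minimization. Mathematical Programming **158**, 501–546 (2016). arXiv:0812.0423

[11] Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)

[12] Shultz, G.A., Schnabel, R.B., Byrd, R.H.: A family of trust-region-based algorithms for unconstrained minimization with strong global convergence properties. SIAM Journal on Numerical Analysis **22**(1), 47–67 (1985)

[13] Yamashita, H.: Convergence to a second-order critical point of composite nonsmooth problems by a trust region method. Technical report, NTT DATA Mathematical Systems Inc., Tokyo (2022). https://optimization-online.org/2022/06/8953/
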